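# Non-Uniqueness and Complexity of Marginal Log-Linear Parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a contingency table be recovered when each of its interactions is measured exactly once, but different interactions are measured in different marginal tables? Such lists are called complete marginal log-linear parameterizations. Bergsma and Rudas (2002) proved that they are smooth and one-to-one if the margins are used hierarchically. Evans (2015) conjectured that completeness alone suffices. We disprove this conjecture. It fails already for 2×2×2 tables, and for $n$ variables it fails for all but a doubly exponentially small fraction of complete parameterizations. Its main statistical consequence fails too: we give a conditional independence model that repeats no interaction and yet is not a smooth manifold. Finally, deciding whether a parameter vector comes from any table is NP-hard. Our formulation by ratios follows Hutter and Hansen's analysis of inverse MDP models.

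**Keywords:** marginal log-linear parameters; identifiability; conditional independence; inverse models; NP-hardness.

## 1 Introduction

Let $p$ be a strictly positive distribution of finite-valued variables $x_v$, $v\in V=\{1,\dots,n\}$. For $\emptyset\ne L\subseteq M\subseteq V$, the *marginal log-linear parameter* $\lambda_L^M$ is the $L$-interaction in $\log p(x_M)$. We call $L$ its *effect* and $M$ its *margin*. For binary variables and up to scale, $\lambda_1^1$ is a logit, $\lambda_{12}^{12}$ is a marginal log odds ratio, and $\lambda_{12}^{123}$ is an average conditional log odds ratio.

A *complete assignment* chooses one margin $M(L)\supseteq L$ for every effect $L$. It is *smooth* if the map

$$p\;\mapsto\;\big(\lambda_L^{M(L)}\big)_{L\neq\emptyset}$$

is injective and has nonsingular Jacobian everywhere. It is *hierarchical* if its margins can be ordered so that each effect is assigned to the first margin containing it.

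**Motivation.** Many marginal, graphical and conditional independence models are defined by setting some $\lambda_L^M$ to zero [BR02, RBN10, FLM10, ER13]. If these parameters belong to a smooth assignment, the model is a curved exponential family and standard likelihood asymptotics apply. Completeness is easy to check, so it would be a convenient criterion.

A second motivation comes from reinforcement learning. An inverse model $p(a|ss')$ carries the same information as the parameters in the margin $\{a,s,s'\}$ whose effect contains $a$. Multi-step inverse models live in other margins. Hutter and Hansen [HH22] showed that such ratios, taken at different levels of marginalization, can fail to determine a process even when counting equations suggests that they should. Completeness is a counting condition of the same kind.

**Main questions.**

> *Does one parameter per effect determine the table, whichever margins are used?*

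In detail, for complete assignments:

- (i) Is the parameter map injective?
- (ii) Is its Jacobian nonsingular everywhere?
- (iii) Do (i) and (ii) hold at least for most assignments?
- (iv) Do they hold at least for tables with weak interactions?
- (v) Is a conditional independence model smooth if it is defined by zeros in a complete assignment?
- (vi) Can one decide efficiently whether given parameter values come from a table?

Evans's conjecture [Eva15] is that (i) and (ii) always hold. We show that the answer to (iv) is yes. Every other answer is no, assuming P ≠ NP in the case of (vi).

**Related work.** Bergsma and Rudas [BR02] proved that hierarchical complete assignments are smooth. This covers the ordinary log-linear parameters and the multivariate logistic ones [GM95]. They also proved that using one effect in two margins destroys smoothness. Complete but non-hierarchical assignments lie between these two results.

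Forcina [For12] treated assignments with two margins. The closest work is [Eva15], which proves further cases by reparameterization, fixed-point iteration and Markov chain arguments, and closes with the conjecture. Even for three binary variables it leaves several dozen cases undecided. We know of no earlier counter-example.

Singular conditional independence models are known [BR02, Drt09]. The discrete examples we are aware of all repeat an effect, so they do not answer (v).

From [HH22] we take three devices:

1. comparing two candidate models through their entrywise ratio and linearizing;
2. splitting states;
3. treating equality of conditionals as a linear system whose solution dimension jumps at degenerate models.

Like Section 4, that paper builds counter-examples from sparse tables. It does not consider marginal log-linear parameters, and we need none of its theorems.

**Contents.** Section 2 formalizes the questions. Section 3 collects benign cases and answers (iv). Section 4 gives the counter-example to (i) and (ii), and Section 5 extends it to almost all assignments. Section 6 answers (v), Section 7 answers (vi), and Section 8 concludes. Propositions 1–4 are each stated after the derivation that proves them.

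## 2 Problem Formalization and Preliminaries

**Notation.** Variable $x_v$ has $d_v\ge2$ levels, and the table has $D=\prod_v d_v$ cells. All distributions are strictly positive. We write $p_M$ for the margin on $M$, and $+$ for a summed index.

The operator $P_M$ averages a function uniformly over the variables outside $M$. The interaction projections are

$$\Pi_L:=\sum_{S\subseteq L}(-1)^{|L\setminus S|}P_S .$$

They annihilate each other and sum to the identity. Also $\Pi_LP_M=\Pi_L$ if $L\subseteq M$, and $\Pi_LP_M=0$ otherwise. The parameters are $\lambda_L^M:=\Pi_L\log p_M$.

**The parameter map.** Write $p\propto e^\theta$, where $\theta$ lies in the space $\Theta$ of functions with uniform mean zero. Different effects occupy complementary subspaces, so we can collect all parameters in one real-analytic map

$$\Lambda:\Theta\to\Theta,\qquad \Lambda(\theta):=\sum_{L\ne\emptyset}\Pi_L\log P_{M(L)}e^\theta .$$

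**Formulation by ratios.** Let $q$ be a second table and $J:=q/p$ the entrywise ratio. Then $q_M/p_M=E_p[J|x_M]$. Hence $p$ and $q$ have the same parameters iff

$$\Pi_L\log E_p[J\,|\,x_{M(L)}]=0\qquad\text{for all }L\neq\emptyset .$$

Linearizing at $J=1$ gives the Jacobian

$$\Lambda'(\theta)f=\sum_{L\ne\emptyset}\Pi_L\,E_p[f\,|\,x_{M(L)}]. \tag{1}$$

For uniform $p$ we have $E_p[\,\cdot\,|x_M]=P_M$, so $\Lambda'(0)=\mathrm{Id}$.

**Splitting states.** Divide the levels of each $x_v$ into two non-empty groups, and let the bit $y_v\in\{0,1\}$ indicate the group. Let $w_v$ be the fraction of levels with $y_v=1$, and put

$$\chi_L:=\prod_{v\in L}(y_v-w_v).$$

If $F$ is a function of the bits, then $\Pi_LF$ is a multiple of $\chi_L$. The coefficient is the mixed difference of $F$ in the bits $L$, averaged over the other bits with independent weights $w_v$.

For $U\subseteq V$ let $\Theta_U:=\mathrm{span}\{\chi_L:\emptyset\ne L\subseteq U\}$. Its points are binary tables on $U$ with each cell split evenly among the original cells. Averaging and taking logarithms preserve dependence on $y_U$ alone. Therefore $\Lambda$ maps $\Theta_U$ into itself.

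**A sign test.** *If the Jacobian determinant of $\Lambda|_{\Theta_U}$ is negative somewhere, then $\Lambda$ violates both (i) and (ii).*

The determinant is 1 at the origin, so it vanishes at some point. A kernel vector of the restricted Jacobian is also one of the full Jacobian, so (ii) fails.

Now suppose the restriction were injective. Take an open ball in $\Theta_U$ containing points of both signs. Its image is connected and avoids the image of its boundary, so the Brouwer degree is constant on that image. But the degree equals $+1$ at the image of one point and $-1$ at the image of the other. Hence (i) fails.

**Results we use.**

- **(A)** Hierarchical complete assignments are smooth [BR02]. An example is $M(L)=L$.
- **(B)** Given a positive table and a family of margins, there is a positive table $q$ with the same margins such that $\Pi_L\log q=0$ for every $L\neq\emptyset$ contained in none of them. This is the existence of the log-linear maximum likelihood fit to a positive table [Bir63, Lau96].

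## 3 Benign Cases

The following cases explain why the conjecture was plausible.

**Two variables.** For $n\le2$, every complete assignment is hierarchical: list the singleton margins in use first. So (A) applies.

**Almost every table.** The function $\det\Lambda'$ is analytic and equals 1 at the origin. It therefore vanishes only on a null set. Checking the rank at a random table will not reveal a counter-example.

**Weak interactions.** We use a contraction argument in the spirit of [Eva15]. Identify the cells with the group $\prod_v\mathbb Z_{d_v}$, and let $\|F\|$ be the sum of the moduli of the Fourier coefficients of $F$. This norm is submultiplicative. The projection $\Pi_L$ keeps the characters that involve exactly the variables $L$, and $P_M$ keeps those that involve only variables in $M$.

Assume $\|\theta\|<\ln\frac32$ and write $e^\theta=1+u$. Then $\eta:=\|u\|<\frac12$. For a non-constant character $\phi$, equation (1) gives

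$$\Lambda'(\theta)\phi-\phi=\sum_{L\neq\emptyset}\Pi_L\big(E_p[\phi|x_{M(L)}]-P_{M(L)}\phi\big).$$

For a margin $M$, the bracket vanishes if $\phi$ depends only on $x_M$. Otherwise $P_M\phi=0$, and the bracket equals

$$\frac{P_M(\phi u)}{1+P_Mu}=P_M(\phi u)\sum_{k\ge0}(-P_Mu)^k .$$

Let $\tilde u$ be $u$ with every Fourier coefficient replaced by its modulus. The coefficients of the last display are bounded in modulus by those of $\phi\sum_{k\ge1}\tilde u^k$. This bound does not depend on $M$.

By completeness, each frequency is read from exactly one margin. Hence

$$\|\Lambda'(\theta)\phi-\phi\|\le\frac{\eta}{1-\eta}<1 .$$

An $\ell_1$ operator norm is attained on a basis vector, so $\|\Lambda'(\theta)-\mathrm{Id}\|<1$. Integrating along a segment shows that $\Lambda-\mathrm{Id}$ strictly decreases the distance between any two points of the ball. They therefore have different images under $\Lambda$.

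**Proposition 1 ((iv) is true).** *For all table sizes and every complete assignment, $\Lambda$ is injective and has nonsingular Jacobian on the ball $\|\theta\|<\ln\frac32$.*

## 4 Non-Uniqueness for Three Variables

Let $n=3$, and let $M^*$ be the following complete assignment.

| margin | 2 | 13 | 12 | 23 | 123 |
|---|---|---|---|---|---|
| effects | 2 | 1, 13 | 12 | 23 | 3, 123 |

We allow arbitrary $d_1,d_2,d_3$ and work in $\Theta_{123}$. Write $p_{ijk}$ for the probability that $(y_1,y_2,y_3)=(i,j,k)$. Put $\alpha:=w_1$ and $\beta:=1-w_2$. For binary variables, $\alpha=\beta=\frac12$.

**What the parameters say.** The four proper margins specify $p(y_2)$, the conditional $p(y_1|y_3)$, and the odds ratios of the margins 12 and 23.

For the full margin, let $o_{ij}:=p_{ij1}/p_{ij0}$ and $\ell_{ij}:=\log o_{ij}$. Effect 123 has coefficient

$$\tau=\ell_{00}+\ell_{11}-\ell_{01}-\ell_{10}.$$

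Up to an additive constant, effect 3 has coefficient

$$(1-\alpha)\beta\,\ell_{00}+(1-\alpha)(1-\beta)\,\ell_{01}+\alpha\beta\,\ell_{10}+\alpha(1-\beta)\,\ell_{11}.$$

Eliminating $\ell_{10}$ turns this into

$$\beta\ell_{00}+\alpha\ell_{11}+(1-\alpha-\beta)\ell_{01}-\alpha\beta\tau .$$

**Filling in a sparse table.** Start from a table supported on three cells and give the other five small mass. Up to normalization, let

$$\begin{aligned}
&p_{010}=1, && p_{100}=c_1, && p_{011}=c_2, && p_{111}=\delta c_3,\\
&p_{001}=\delta c_4, && p_{101}=\delta^2c_5, && p_{000}=\delta a, && p_{110}=\delta b .
\end{aligned}$$

For each fixed $\delta>0$, the vector $\xi=(c_1,c_2,c_3,c_4,a,b,c_5)\in(0,\infty)^7$ is a global coordinate system on $\Theta_{123}$. By the previous paragraph, $\Lambda$ is an invertible affine function of the logarithms of the seven quantities below. Each extends smoothly to $\delta=0$, with the value shown on the right.

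$$\begin{aligned}
Q_1&=p_{1+0}/p_{0+0} &&\to\ c_1\\
Q_2&=p_{+1+}/p_{+0+} &&\to\ (1+c_2)/c_1\\
Q_3&=\delta^{-1}\,p_{1+1}/p_{0+1} &&\to\ c_3/c_2\\
Q_4&=\delta^{-1}\,\frac{p_{+01}\,p_{+10}}{p_{+00}\,p_{+11}} &&\to\ \frac{c_4}{c_1c_2}\\
Q_5&=\delta^{-2}\,\frac{p_{00+}\,p_{11+}}{p_{01+}\,p_{10+}} &&\to\ \frac{(a+c_4)(b+c_3)}{(1+c_2)\,c_1}\\
Q_6&=o_{00}^{\beta}\,o_{11}^{\alpha}\,o_{01}^{1-\alpha-\beta} &&\to\ (c_4/a)^\beta(c_3/b)^\alpha c_2^{1-\alpha-\beta}\\
Q_7&=\delta^{-2}\,\frac{o_{01}\,o_{10}}{o_{00}\,o_{11}} &&\to\ \frac{a\,b\,c_2c_5}{c_1c_3c_4}
\end{aligned}\tag{2}$$

**Two solutions at $\delta=0$.** The limiting system is block triangular. The equations for $Q_1,\dots,Q_4$ determine $c_1,\dots,c_4$ in turn. The pair $(Q_5,Q_6)$ then constrains $(a,b)$, and $Q_7$ determines $c_5$. The five scalar diagonal entries of the Jacobian are positive.

Consider the curve

$$c_1=c_2=c_3=c_4=1,\qquad a=e^{\alpha s},\qquad b=e^{-\beta s},\qquad c_5=\frac1{ab},\qquad s\in\mathbb R .$$

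Along it, every $Q_i$ except $Q_5$ is constant, and

$$h(s):=\log(2Q_5)=\log(1+e^{\alpha s})+\log(1+e^{-\beta s}).$$

The function $h$ is strictly convex and tends to infinity in both directions. So there are $s_-<s_+$ with

$$h(s_-)=h(s_+),\qquad h'(s_-)<0<h'(s_+).$$

The corresponding points $\xi_-\ne\xi_+$ have the same value $Q^*$ of $Q$. In logarithmic coordinates, the remaining diagonal block has determinant

$$\det\begin{pmatrix}\frac a{1+a}&\frac b{1+b}\\[2pt] -\beta&-\alpha\end{pmatrix}=-h'(s).$$

The Jacobian determinants at $\xi_-$ and $\xi_+$ are thus nonzero and have opposite signs.

For binary variables one may take all $c_i=1$ and $(a,b)=(\frac12,2)$ or $(2,\frac12)$. The parameters reveal $ab$ and $(1+a)(1+b)$, but not which of the two cells is the larger.

**Returning to positive tables.** Apply the implicit function theorem to $Q(\xi,\delta)=Q^*$ at both points $(\xi_\pm,0)$. For all small $\delta>0$ it gives two distinct positive solutions $\xi_\pm(\delta)$, whose Jacobian determinants still have opposite signs. These are two positive tables with exactly the same parameters. Both are regular points of $\Lambda|_{\Theta_{123}}$, so all nearby values in $\Theta_{123}$ are also attained at least twice. We have proved:

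**Proposition 2 (Evans's conjecture is false).** *For all $d_1,d_2,d_3\ge2$, the complete assignment $M^*$ violates both (i) and (ii). For every splitting of the levels, the Jacobian determinant of $\Lambda|_{\Theta_{123}}$ takes both signs. For 2×2×2 tables, there is a non-empty open set of parameter values each attained by at least two tables.*

By Section 3, no smaller table admits a counter-example.

## 5 Almost All Complete Assignments Fail

We now show that a single copy of $M^*$ inside a larger assignment is enough to destroy smoothness.

**Minors.** Fix a set $W\subseteq V$ of three variables. For each $K\subseteq V\setminus W$, define a complete assignment on $W$ by

$$M^K(L):=M(K\cup L)\cap W,\qquad\emptyset\ne L\subseteq W .$$

We call it a *minor* of $M$. Let $\Delta_K(\vartheta)$ be the Jacobian determinant of its parameter map on $\Theta_W$. Each $\Delta_K$ is analytic, and $\Delta_K(0)=1$.

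**The determinant factorizes.** At $\vartheta\in\Theta_W$, the variables outside $W$ are uniform and independent of each other and of $x_W$. So for $K'\subseteq K$, $L'\subseteq W$ and any $S\subseteq V$,

$$E_p[\chi_{K'}\chi_{L'}\,|\,x_S]=\begin{cases}\chi_{K'}\,E_p[\chi_{L'}\,|\,x_{S\cap W}]&\text{if }K'\subseteq S,\\ 0&\text{otherwise.}\end{cases}$$

By (1), the Jacobian of $\Lambda|_{\Theta_{W\cup K}}$ at $\vartheta$ is block diagonal, with one block for each $K'\subseteq K$.

Every margin $M(K'\cup L)$ contains $K'$. Hence the entries of block $K'$ with $L,L'\ne\emptyset$ form the Jacobian of the minor $M^{K'}$. If $K'\neq\emptyset$, the block has one further row and column, indexed by the empty subset of $W$. That column is a unit vector with its 1 on the diagonal. Therefore

$$\det\big(\Lambda|_{\Theta_{W\cup K}}\big)'(\vartheta)=\prod_{K'\subseteq K}\Delta_{K'}(\vartheta). \tag{3}$$

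**One bad minor suffices.** Suppose some minor equals $M^*$ up to a permutation of $W$. By Proposition 2, some $\Delta_K$ takes a negative value. Choose an inclusion-minimal $K$ with this property.

For $K'\subsetneq K$, the function $\Delta_{K'}$ is non-negative, analytic and not identically zero. It is therefore positive on a dense open set. Hence (3) is negative somewhere, and the sign test applies.

**Counting.** In a uniformly random complete assignment, the sets $M(L)$ are independent uniform supersets of $L$. For fixed $W$, the $2^{n-3}$ minors depend on disjoint sets of effects. They are thus independent and uniform among the $4^3\cdot2^3=512$ complete assignments on $W$. Six of these are relabelings of $M^*$.

**Proposition 3 ((iii) is false).** *Let $n\ge3$, with arbitrary $d_v\ge2$. Every complete assignment that has a relabeling of $M^*$ as a minor violates both (i) and (ii). The fraction of complete assignments that satisfy (i) or (ii) is at most*

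$$\left(\tfrac{253}{256}\right)^{2^{n-3}}.$$

So the conjecture holds for a given table size iff $n\le2$. For $n\ge12$, fewer than 1% of complete assignments are smooth.

**Exponentially many solutions.** Let $x_1,x_2,x_3$ be binary and $Z:=V\setminus\{1,2,3\}$. Define the *stratified assignment* by

$$M(K\cup L):=M^*(L)\cup Z,\qquad K\subseteq Z,\quad \emptyset\ne L\subseteq\{1,2,3\},$$

and $M(K):=Z$ for $\emptyset\ne K\subseteq Z$.

The operator $\sum_{K\subseteq Z}\Pi_{K\cup L}$ applies the three-variable projection $\Pi_L$ separately for each value of $x_Z$. So the parameters are equivalent to $p_Z$ together with the $M^*$-parameters of each conditional table $p(\cdot|x_Z)$. Solutions can be chosen independently in the $D/8$ strata. An open set of parameter values therefore has at least $2^{D/8}$ solutions each.

## 6 A Singular Conditional Independence Model

A parameterization can be singular while the models defined by its zeros are smooth. So (v) needs a separate counter-example.

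**The model.** Take seven variables $z,u,y,x_1,x_2,x_3,x_4$ with values $\pm1$. Let $\mathcal C$ be the set of positive distributions that satisfy

$$\begin{aligned}
&z\perp u\mid x_1,x_2,x_3,x_4, && z\perp y\mid u, && z\perp x_4\mid x_1,\\
&z\perp x_1\mid x_2,y, && z\perp x_2\mid x_3,y, && z\perp x_3\mid x_4,y .
\end{aligned}\tag{4}$$

Each statement has the form $z\perp v\mid B_v$. It says that a conditional log odds ratio vanishes. Equivalently, the parameters with margin $\{z,v\}\cup B_v$ and effects $\{z,v\}\cup S$, for $S\subseteq B_v$, all vanish.

Two statements could share an effect only if $v\in B_{v'}$ and $v'\in B_v$. This never happens in (4). So $\mathcal C$ is defined by $16+2+2+4+4+4=32$ zeros with distinct effects. Assigning all other effects to $V$ gives a complete assignment.

**Pairs of models with equal conditionals.** Use the coordinates $(\pi,p,q)$, where $\pi$ is the probability of $z=1$, and $p,q$ are the laws of the other six variables given $z=\pm1$. Then (4) says that $p$ and $q$ have the same six conditionals of $v$ given $B_v$.

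As with inverse models, this condition is linear in $q$ for fixed $p$. Define

$$R_v(p):=\{\,g(B_v)\,(v-E_p[v|B_v])\ :\ g\text{ arbitrary}\,\},\qquad R(p):=\sum_vR_v(p).$$

The condition is that $E_q\psi=0$ for all $\psi\in R(p)$. All these $\psi$ have $p$-mean zero, so $R(p)$ contains no nonzero constant. Hence the solutions $q$ form a relatively open convex set of dimension $63-\dim R(p)$, which contains $p$.

The dimensions of the six spaces $R_v(p)$ sum to 32. For uniform $p$, the space $R(p)$ is spanned by 32 distinct monomials. By analyticity, $\dim R(p)=32$ on a dense set of $p$.

**A table where the rank drops.** Put $c:=(8/9)^{1/4}$ and construct $p^*$ as follows.

- With probability $\frac58$, draw $(s_1,s_2,s_3)$ uniformly from the two constant sign patterns. Otherwise draw it uniformly from the other six.
- Let $m$ be the majority sign, so $m=\frac12(s_1+s_2+s_3-s_1s_2s_3)$.
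- Let $u$ be $m$ times an independent sign of mean $c$.
- Let $y$ be $u$ times another independent sign of mean $c$.
- Let $x_1$ be an independent fair sign, and $x_{k+1}:=s_kx_k$ for $k=1,2,3$.

The table $p^*$ is strictly positive. Each single $x_k$ is independent of $(s_1,s_2,s_3,u,y)$. The law of this vector is invariant under flipping all five signs.

We have $E[s_km]=\frac58+\frac38\cdot\frac13=\frac34$. It follows that

$$E[s_k\,|\,x_{k+1},y]=\tfrac34c^2y,\qquad E[s_1s_2s_3\,|\,x_1]=0 .$$

Since $s_k=x_kx_{k+1}$ and $s_1s_2s_3=x_4x_1$, we obtain

$$\begin{aligned}
\psi_u&:=u-cm\in R_u(p^*), & \psi_k&:=s_k-\tfrac34c^2y\in R_{x_k}(p^*)\quad(k=1,2,3),\\
\psi_y&:=y-cu\in R_y(p^*), & \psi_4&:=s_1s_2s_3\in R_{x_4}(p^*).
\end{aligned}$$

These six nonzero functions satisfy

$$\psi_u+\tfrac c2(\psi_1+\psi_2+\psi_3-\psi_4)+\tfrac98c^3\psi_y=\big(1-\tfrac98c^4\big)u=0 .$$

The sum defining $R(p^*)$ is therefore not direct, and $\dim R(p^*)\le31$.

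**Too many tangent directions.** Suppose $\mathcal C$ were a $C^1$ submanifold near $P^*:=(\frac12,p^*,p^*)$.

Points $(\frac12,p,p)\in\mathcal C$ with $\dim R(p)=32$ accumulate at $P^*$. At each of them, the 32 defining equations have independent derivatives in $q$. The manifold would thus have dimension $127-32=95$.

However, $\mathcal C$ contains two relatively open convex sets through $P^*$:

- the points $(\pi,p,p)$, a set of dimension 64;
- the points $(\frac12,p^*,q)$ with $E_q\psi=0$ for all $\psi\in R(p^*)$, a set of dimension at least 32.

Their direction spaces meet only in zero. So the tangent space at $P^*$ would have dimension at least 96, a contradiction.

**Proposition 4 ((v) is false).** *The model (4) is defined by zeros in a complete marginal log-linear parameterization, but it is not a $C^1$ submanifold of the open probability simplex. In particular, it is not a curved exponential family.*

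The model is smooth near the uniform distribution. Smoothness there does not imply smoothness everywhere.

## 7 Computational Complexity

A hierarchical parameterization can be inverted one margin at a time by convex fitting [BR02]. In general, the many branches found in Section 5 turn inversion into a combinatorial search.

**The decision problem.** The input is a complete assignment and, for each margin $M$ in use, a positive rational table $r_M$ written out in full. Since $M(V)=V$, the input has size at least $D$. The question is whether some positive $p$ satisfies

$$\Pi_L\log p_{M(L)}=\Pi_L\log r_{M(L)}\qquad\text{for all }L\ne\emptyset .$$

**Proposition 5 (NP-hardness).** *This problem is NP-hard, even for one fixed assignment on eight variables, seven of them binary.*

**Proof.** We reduce from Subset Sum [GJ79].

*A finite choice.* Consider $M^*$ on binary variables. Dropping the powers of $\delta$, the quantities $Q_1,\dots,Q_5,Q_6^2,Q_7$ of (2) are rational functions of $p$. A semialgebraic map from a seven-dimensional set to $\mathbb R^7$ has finite fibers outside a closed nowhere dense set [BCR98]. By Proposition 2, we can therefore fix a rational table $r$ whose fiber is finite and has $k\ge2$ elements. These elements have algebraic entries.

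They also have distinct values of $t:=p(x_3=1)$. Indeed, $t$ and $p(x_1|x_3)$ determine $p_{13}$. With the remaining parameters this gives $\lambda_L^L$ for every $L$, which determines $p$ by (A). Call the values $t_1<\dots<t_k$. They are fixed constants of the reduction.

*Many choices.* Add a variable $Z$ with $N$ levels and use the stratified assignment. Prescribe the parameters of $r\otimes\omega$, where $\omega$ is a positive rational distribution of $Z$. The possible values of $t=p(x_3=1)$ are then exactly

$$t=\sum_{z=1}^N\omega_z\,t(z),\qquad t(z)\in\{t_1,\dots,t_k\}. \tag{5}$$

*Thresholds.* Add binary variables $u,u'$. Assign the effects $u$ and $u3$ to the margin $u3$, the effects $u'$ and $u'3$ to the margin $u'3$, and the effect $uu'$ to the margin $uu'$. This prescribes $p(u|x_3)$, $p(u'|x_3)$ and the marginal odds ratio of $(u,u')$. For rationals $\sigma_0,\sigma_1\in(0,\frac12)$, choose

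$$\begin{aligned}
p(u{=}1|x_3{=}0)&=p(u'{=}0|x_3{=}0)=\sigma_0,\\
p(u{=}0|x_3{=}1)&=p(u'{=}1|x_3{=}1)=\sigma_1 .
\end{aligned}$$

List the cells of $(u,u')$ in the order $00,01,10,11$. The positive couplings given $x_3=0$ and $x_3=1$ are

$$(\sigma_0,\,1-2\sigma_0,\,0,\,\sigma_0)+\epsilon_0(-1,1,1,-1),$$

$$(\sigma_1,\,0,\,1-2\sigma_1,\,\sigma_1)+\epsilon_1(-1,1,1,-1),$$

with $0<\epsilon_j<\sigma_j$. Mixing them with weights $1-t$ and $t$ shows that the attainable odds ratios form the open interval $(0,\Omega(t))$, where

$$\Omega(t)=\frac{\big((1-t)\sigma_0+t\sigma_1\big)^2}{t(1-t)(1-2\sigma_0)(1-2\sigma_1)} .$$

This function decreases while $t/(1-t)<\sigma_0/\sigma_1$ and increases afterwards.

Fix a compact interval $I\subset(0,1)$ containing $[t_1,t_k]$ in its interior. If $\sigma_0/\sigma_1$ is large, $\Omega$ is strictly decreasing on $I$. For rational $t_+\in I$, the odds ratio $\Omega(t_+)$ is then attainable iff $t<t_+$. A second pair of binary variables, with $\sigma_0/\sigma_1$ small, likewise enforces $t>t_-$ for a rational $t_-\in I$.

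Assign all remaining effects to $V$, with value zero. Any solution has a value (5) in $(t_-,t_+)$. Conversely, given such a value, attach the two pairs independently given $x_3$. Then use (B) to make the remaining effects zero while keeping all proper margins in use. So the instance is feasible iff some value (5) lies in $(t_-,t_+)$.

*Encoding Subset Sum.* Let positive integers $s_1,\dots,s_m$ and a target $0\le s\le S:=\sum_is_i$ be given. Rescale the $t_j$ to *digits* $(t_j-t_1)/(t_k-t_1)\in[0,1]$. Let $\rho$ be the smallest positive digit.

For digits $\xi,\eta$, put $g(\xi,\eta):=\rho\xi+\eta-\rho$. It vanishes exactly at $(1,0)$ and $(0,\rho)$. Its other values have modulus in $[\kappa,1]$ for a constant $\kappa>0$. Take an integer $B\ge(S+3)/\kappa$ and define

$$F:=\sum_{i=1}^mB^i\,g(\xi_i,\eta_i)+\sum_{i=1}^ms_i\xi_i-s .$$

If $i$ is the largest index with $g(\xi_i,\eta_i)\neq0$, then

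$$|F|\ge\kappa B^i-2B^{i-1}-S\ge1 .$$

If there is no such index, all $\xi_i$ are 0 or 1, and $F$ is the integer $\sum_is_i\xi_i-s$. Hence $F=0$ is attainable iff the Subset Sum instance has a solution, and $|F|\ge1$ whenever $F\neq0$.

Identify the $2m$ digits with $N=2m$ strata. All coefficients of the digits in $F$ are positive, so

$$F=C\Big(\sum_z\omega^*_z\,t(z)-t^*\Big)$$

for a positive probability vector $\omega^*$ and some $C\ge B$. We have $t^*\in[t_1,t_k]$, because $F<0$ when all digits are 0 and $F>0$ when all are 1.

Choose a positive rational distribution $\omega$ within $\frac1{8C}$ of $\omega^*$ in $\ell_1$. Choose rationals $t_\pm$ within $\frac1{8C}$ of $t^*\pm\frac1{2C}$. They lie in $I$ once $B$ exceeds a fixed constant. A value (5) now lies in $(t_-,t_+)$ iff $F=0$.

All these numbers need only polynomially many bits, and the fixed algebraic constants can be approximated to that precision in polynomial time. ∎

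## 8 Conclusion

**Summary.** Completeness guarantees local invertibility almost everywhere and uniqueness among tables with weak interactions. It does not guarantee smoothness for any table with three or more variables, and almost all complete assignments on many variables are not even injective. Conditional independence models without repeated effects can be singular. Deciding whether parameter values are attainable is NP-hard.

**Open Problems.** Proposition 3 gives one forbidden minor, but we have not characterized the smooth assignments, even for three variables. We do not know whether seven variables are needed in Proposition 4. The reduction in Proposition 5 uses numbers with polynomially many bits, so strong NP-hardness also remains open.

**Discussion.** A log-linear parameter of the full table is sensitive to every cell, however rare. A marginal parameter loses a rare cell that is added to a common one. Mixing the two kinds without a hierarchy can leave two rare cells visible only through their sum and product, which is what happens in Section 4. Counting parameters and checking the rank at random tables both miss this. Non-hierarchical models therefore need their own smoothness proofs, such as those in [Eva15].

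## A List of Notation

| Symbol | Explanation |
|---|---|
| $V,\ n$ | set and number of variables |
| $d_v,\ D$ | number of levels of $x_v$; number of cells |
| $L,\ M(L)$ | an effect and the margin assigned to it |
| $P_M,\ \Pi_L$ | uniform averaging outside $M$; projection on effect $L$ |
| $\lambda_L^M$ | marginal log-linear parameter $\Pi_L\log p_M$ |
| $\Theta,\ \Lambda$ | centered log-tables; parameter map |
| $y_v,\ w_v,\ \chi_L$ | group bit, its weight, and the associated basis function |
| $\Theta_U$ | centered log-tables that depend only on the bits in $U$ |
| $M^*$ | the three-variable counter-example |
| $M^K,\ \Delta_K$ | a minor and its Jacobian determinant |
| $R(p)$ | span of the linear constraints for sharing the conditionals of $p$ |
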